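# Multidimensional Scaling in Fixed Dimension: A One-Quarter Law for Outliers among Points in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse models of Multi-Dimensional Scaling (MDS) fit a Euclidean distance matrix of prescribed embedding dimension $r$ while discarding outliers. We determine how many adversarial outliers per point can be corrected in this way. For $n$ points in general position and otherwise exact data, $t$ outliers in every row are correctable when $n>4t+2r$, provided that $r\le2$ or $n\ge2^{r+2}r$. The bound is best possible whenever $r$ divides $2t$, hence always in the plane. For fixed $r$ and $n\ge2^{r+4}r$, a randomized algorithm attains it in $O(n^2)$ expected arithmetic operations. When few points lie near any hyperplane, the same algorithm is stable under small noise, with a slightly smaller outlier budget. In fixed dimension, any fraction below $1/4$ can also be corrected in polynomial time in noise-free random geometric networks whose degrees are a large multiple of $\log n$. Unknown additive node biases are allowed. Some restriction on the dimension is necessary: the worst-case correctable fraction tends to zero when $r/\log^2n\to\infty$.

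**Index Terms**—Multidimensional scaling, Euclidean distance matrix, outlier detection, breakdown point, global rigidity, sensor network localization.

## I. INTRODUCTION

Classical MDS (cMDS) recovers points from their distances, but one gross error can disturb the whole embedding [2]. Kong, Qi and Qi [1] explained this by showing that cMDS can only subtract matrices of the form $\mathbf 1\mathbf z^T+\mathbf z\mathbf 1^T$ from the squared dissimilarities. Like Forero and Giannakis [3], they proposed to subtract a sparse matrix instead. They also argued that the embedding dimension must be constrained, since a fit can otherwise use extra dimensions to absorb errors. Their theorems control the convergence and the sparsity of the iterates. They leave open how many outliers a dimension-constrained model can remove correctly.

Existing guarantees allow few outliers or need additional structure. Deng and Wang [4] prove exact recovery when the corrupted fraction of each row is below $1/(1624\mu r\kappa^2)$, where $\mu$ is an incoherence parameter and $\kappa$ is a condition number. Error bounds for a convex model appear in [5], the method of [6] needs anchors with exact mutual distances, and [7] corrects a single entry. Minimizing the total number of changed entries is NP-hard [8] and has approximation schemes in fixed dimension [9], [10]. Those schemes bound the cost of a fit and do not assert that it is the true configuration.

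The closest results come from rigidity theory. Minimum degree $n/2+O(r)$ forces rigidity and global rigidity of *generic* frameworks [11], [12]. It follows that points with algebraically independent coordinates are identifiable with almost $n/4$ outliers per row. This gives no decoding algorithm or noise bound, and it does not cover a given configuration with rational coordinates. For arbitrary points, the usual argument starts from a simplex with no corrupted edge and loses a factor $r+1$; see, e.g., [13].

We show that the fraction $1/4$ holds under an explicit geometric condition and can be reached efficiently. The contributions are as follows.

- (i) If no hyperplane contains more than $h$ points and $n\ge2^{r+2}h$, then $n>4t+2h$ guarantees exact correction of noise-free data (Thm. 3.1). The inequality is sharp (Example 3.3). Incoherence and conditioning play no role.
- (ii) If $n\ge2^{r+4}h$, this threshold is attained in $2^{O(r^4)}n^2$ expected operations. A quantitative version of the hyperplane condition gives stability under small noise (Thm. 4.1).
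- (iii) The threshold fraction remains $1/4$ in noise-free networks whose neighbourhoods vary gradually (Thm. 5.1). No network and no configuration does better asymptotically (Prop. 3.4).
- (iv) For general position in any dimension $r\le n/8$, we determine the worst-case correctable fraction up to logarithmic factors (Thm. 3.5).

Several ingredients are classical. We use the averaging argument of Kővári, Sós and Turán [14], and the factorization of cross-distances from metric unfolding [18]. The algorithms combine random sample consensus [15] with guessing a sample and voting from it, as in [16], [9]. The stability of lateration is studied in [17]. The main new step is Lemma A.1, which shows that a small zero block in the difference of two explanations forces the entire difference to vanish.

Sect. II sets up the model. Sect. III states the threshold, Sect. IV gives the algorithm, and Sect. V treats networks. Sect. VI concludes. The main proofs are in the appendices.

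## II. BACKGROUND, EDM AND LATERATION

### A. Notation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^r$, with $n>r\ge1$, and put $k:=r+1$. Their Euclidean Distance Matrix (EDM) is $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$. The number $h$ is an upper bound on the number of points in any affine hyperplane, counted with multiplicity. *General position* means that we may take $h=r$.

A *tuple* is an ordered list $A=(a_0,\dots,a_r)$ of indices. The matrix $F_A$ has columns $\mathbf x_{a_l}-\mathbf x_{a_0}$, $l=1,\dots,r$. We write $\mathbf e_1,\dots,\mathbf e_r$ for the standard basis and set $\mathbf e_0=0$.

### B. The Data Model

Let $\mathcal S_2^n:=\{\mathbf 1\mathbf z^T+\mathbf z\mathbf 1^T:\mathbf z\in\mathbb R^n\}$ be the subspace identified in [1]. The squared dissimilarities are

$$\bar\Delta=D+Z+S+N. \tag{1}$$

Here $Z\in\mathcal S_2^n$ holds arbitrary node biases, the symmetric matrix $S$ holds the outliers, and $|N_{ij}|\le\epsilon$. An entry is *clean* if $S_{ij}=0$. The positions and values of the outliers may be chosen with full knowledge of the points. When biases are present, the diagonal of (1) is usually not measured. It can be treated as missing or counted as one outlier per row.

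Let $\mathcal M_r$ be the set of all $n\times n$ matrices of the form

$$M_{ij}=\alpha_i+\beta_j+\mathbf p_i^T\mathbf q_j,\qquad \mathbf p_i,\mathbf q_j\in\mathbb R^r. \tag{2}$$

It contains $D'+Z'$ for every EDM $D'$ of embedding dimension at most $r$ and every $Z'\in\mathcal S_2^n$. It suffices to recover $M=D+Z$, because

$$D_{ij}=\tfrac12(M_{ij}+M_{ji}-M_{ii}-M_{jj}). \tag{3}$$

### C. Labels and Lateration

In (2), we call $(\alpha_i,\mathbf p_i)$ a *row label* and $(\beta_j,\mathbf q_j)$ a *column label*. The right side is their *prediction*. To *laterate* a column from $k$ labelled rows is to solve the $k$ linear equations that make its predictions equal to the data in those rows. Rows are laterated from columns in the same way.

A labelling is *anchored at $A$* if column $a_l$ has label $(0,\mathbf e_l)$ for each $l$. Each row label is then determined by the entries of that row in the columns $A$.

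For tuples $I$ and $A$, let $M[I,A]$ be the $r\times r$ matrix with entries

$$M_{i_la_{l'}}-M_{i_la_0}-M_{i_0a_{l'}}+M_{i_0a_0}.$$

In particular, $(D+Z)[I,A]=-2F_I^TF_A$.

*Lemma 2.1:* If $M\in\mathcal M_r$ and $M[I,A]$ is nonsingular, then $M$ has a labelling anchored at $A$.

*Proof:* The entries of $M[I,A]$ are $(\mathbf p_{i_l}-\mathbf p_{i_0})^T(\mathbf q_{a_{l'}}-\mathbf q_{a_0})$. Hence the $\mathbf q_{a_l}$ are affinely independent, and an affine change of coordinates sends them to the $\mathbf e_l$. Then subtract from $\beta$ the affine function of $\mathbf q$ that agrees with it on $A$. Both changes can be absorbed into the row labels. ∎

For nonsingular $F_A$, put $\mathbf y_i=\mathbf x_i-\mathbf x_{a_0}$ and $\mathbf f=\operatorname{diag}(F_A^TF_A)$. The *true labels* of $D$, anchored at $A$, are

$$\begin{aligned}\alpha_i&=\|\mathbf y_i\|^2,&\mathbf p_i&=\mathbf f-2F_A^T\mathbf y_i,\\ \beta_j&=\|\mathbf y_j\|^2-\mathbf f^T\mathbf q_j,&\mathbf q_j&=F_A^{-1}\mathbf y_j.\end{aligned} \tag{4}$$

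With $c_l=z_{a_l}-z_{a_0}$, those of $D+Z$ are obtained by the substitution

$$\alpha_i\mapsto\alpha_i+z_i+z_{a_0},\quad \mathbf p_i\mapsto\mathbf p_i+\mathbf c,\quad \beta_j\mapsto\beta_j+z_j-z_{a_0}-\mathbf c^T\mathbf q_j. \tag{5}$$

Thus both $(\mathbf p_i)$ and $(\mathbf q_i)$ are invertible affine images of the configuration.

## III. THE ONE-QUARTER LAW

### A. The Exact Threshold

Our first result is proved in Appendix A.

*Theorem 3.1:* Let $\epsilon=0$. Suppose each row has at most $t$ outliers and at most $e$ missing entries, the missing pattern being symmetric. Assume that

$$n>4t+2e+2h, \tag{6}$$

and that either $n\ge2^{r+2}h$ or $h=r\le2$. Then $D+Z$ is the only matrix in $\mathcal M_r$ that disagrees with the observed data in at most $t$ entries of each row and column.

For example, any $n\ge4t+5$ points in the plane with no three collinear withstand $t$ outliers per point. Taking $t=0$ and $Z=0$ gives a statement about rigidity.

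*Corollary 3.2:* Let $r\le2$ or $n\ge2^{r+2}r$. If a graph on $n$ vertices has minimum degree at least $\lfloor n/2\rfloor+r$, then every realization of it in general position in $\mathbb R^r$ is globally rigid.

### B. Sharpness

*Example 3.3:* Let $t\ge1$, let $h\ge r$ divide $2t$, and let $n=4t+2h$. For $g=1,\dots,n/(2h)$, place $h$ points in the layer with first coordinate $g$ and $h$ points in the layer with first coordinate $g+\frac12$. Choose all other coordinates generically. Any $r+1$ points not in a single layer are then affinely independent, so no hyperplane contains more than $h$ points.

Translate all the integer layers by $\mathbf e_1$. The new configuration has the same hyperplane property. A distance between the two halves is unchanged exactly when it joins layers $g$ and $g+\frac12$. The changed pairs therefore form a $2t$-regular bipartite graph, which splits into two $t$-regular graphs by König's theorem. Report the old distances on one and the new distances on the other. Both configurations explain these data with $t$ outliers per row.

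Thus (6) cannot be weakened to allow equality. With $h=r$, the example also shows that the degree in Cor. 3.2 cannot be lowered in general.

The ceiling of one quarter applies to every instance.

*Proposition 3.4:* Take any configuration and any simple measurement graph, with degrees $d_i\ge1$. There are data explained both by this configuration and by a noncongruent one in $\mathbb R^r$, each with at most $d_i/4+1$ outliers at node $i$.

*Proof:* Stiebitz [20] proved that if $d_i\ge a_i+b_i+1$ for nonnegative integers $a_i,b_i$, then the vertices split into two nonempty parts with internal degrees at least $a_i$ and $b_i$, respectively. Take $a_i=b_i=\lfloor(d_i-1)/2\rfloor$. At most $\lfloor d_i/2\rfloor+1$ edges at $i$ cross the partition. The crossing edges form a bipartite graph, so they can be two-coloured with the colour counts at each vertex differing by at most one. Translate one part and report distances as in Example 3.3. ∎

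### C. The Role of the Dimension

The size assumption in Thm. 3.1 cannot be replaced by one that is polynomial in $r$.

*Theorem 3.5:* Consider complete, noise-free data.

- (i) For points in general position with $n\ge8r$, the conclusion of Thm. 3.1 holds if
$$t\le\frac n8\min\Big\{1,\frac{\ln(n/(2r))}{r}\Big\}.$$
- (ii) There is an absolute constant $C$ with the following property. For all $n>r$, some configuration in general position in $\mathbb R^r$ has a noncongruent counterpart in $\mathbb R^r$ whose EDM differs from its own in at most $Cn(\ln n)^2/r$ entries per row.

The proof is in Appendix A. By Thms. 3.1 and 3.5, the worst-case correctable fraction is $1/4-o(1)$ for $r\le0.99\log_2n$, and $o(1)$ for $r\gg\log^2n$.

## IV. RECOVERY IN QUADRATIC TIME

### A. Algorithm

With noise, the hyperplane condition must be quantitative. A configuration is *$(w,h)$-spread* if it lies in the unit ball and at most $h$ points are within distance $w>0$ of any hyperplane. For any fixed $\eta>0$, a large sample from a bounded density on the ball is $(w,\eta n)$-spread with high probability, with $w$ independent of $n$.

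Let $K=K(r,w)$ be the constant in Lemma B.1. To *vote* a column from a list of labelled rows *at level $\xi$*, laterate it from each $k$ members of the list, skipping singular systems. Return the first label whose predictions are within $2K^2\xi$ of the data on at least two thirds of the list. If there is none, return the zero label. Rows are voted from columns likewise.

All random indices below are independent and uniform. Put $m=400r$ and $m'=m+\lceil576\ln n\rceil$.

---

**Algorithm 1** Lateration and voting

1. Draw a tuple $A$ of columns and give them the labels $(0,\mathbf e_l)$.
2. Draw a list $L$ of $m$ rows. For each member $i$ of $L$, draw $k$ columns, and for each of these columns draw $k$ rows. Laterate the latter rows from $A$, each column from its rows, and $i$ from its columns. Restart if a system is singular.
3. Vote all columns from $L$ at level $K^3\epsilon$.
4. Draw $m'$ columns and vote all rows from them at level $K^7\epsilon$.
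5. Draw $m'$ rows and vote all columns from them at level $K^{11}\epsilon$.
6. Form $\hat M$ by (2). If $|\hat M_{ij}-\bar\Delta_{ij}|>2K^{16}\epsilon$ for at most $t$ entries of each row and column, output $\hat M$. Otherwise restart.

---

When $\epsilon=0$, all tolerances vanish and $w$ is not needed.

### B. Recovery Analysis

*Theorem 4.1:* Suppose the data are complete, each row has at most $t$ outliers, and $n\ge2^{r+4}h$. In both cases below, Alg. 1 stops after $2^{O(r^4)}n^2$ arithmetic operations in expectation, and its output always has the stated property.

- (i) If $\epsilon=0$ and $n>4t+2h$, then $\hat M=D+Z$.
- (ii) There are $C,\epsilon_0>0$ depending only on $r$ and $w$ such that the following holds. If the points are $(w,h)$-spread, $n>4t+4h$ and $\epsilon\le\epsilon_0$, then
$$\max_{i,j}|\hat M_{ij}-(D+Z)_{ij}|\le C\epsilon.$$
Moreover, $r$-dimensional cMDS, applied to the matrix obtained from $\hat M$ by (3), locates every point within $C\epsilon$, up to a common isometry.

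The proof is in Appendix B. In case (ii), flagging the entries with $|\bar\Delta_{ij}-\hat M_{ij}|>(C+1)\epsilon$ detects every outlier of magnitude above $2(C+1)\epsilon$ and flags no clean entry.

## V. NETWORKS WITH LOCAL MEASUREMENTS

Now node $i$ measures only its neighbours $\Gamma(i)$ in a graph, and $d_i:=|\Gamma(i)|$. Fix $0<\gamma<1/16$. Two nodes are *similar* if

$$|\Gamma(i)\cap\Gamma(j)|\ge(1-\gamma)\max\{d_i,d_j\}.$$

The network is *$\gamma$-smooth* if its similarity graph is connected, every $d_i\ge\lceil r/\gamma\rceil$, and every node is similar to at least $2^{r+1}\lceil r/\gamma\rceil$ nodes.

*Theorem 5.1:* Let the points be in general position, let $\epsilon=0$, and let the network be $\gamma$-smooth. Suppose node $i$ has at most $(\frac14-4\gamma)d_i$ outliers. Then $D+Z$ is the only matrix in $\mathcal M_r$ that meets these budgets in every row and column. It can be found deterministically in $n^{O(r/\gamma)}$ arithmetic operations.

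*Corollary 5.2:* Draw $n$ points independently and uniformly from $[0,1]^r$, and measure all pairs within distance $\rho\le1$. If $n\rho^r\ge C(r,\gamma)\ln n$, then with probability at least $1-1/n$ the conclusion of Thm. 5.1 holds simultaneously for all noise-free data within those budgets.

Both are proved in Appendix C. By Prop. 3.4, the constant $1/4$ is optimal.

## VI. CONCLUSION

In fixed dimension and for large configurations in general position, sparse MDS can correct asymptotically one quarter of the measurements at every point, and no more. The results concern fitting with a budget on the number of outliers. They do not show that the $\ell_1$ or $\ell_{1-2}$ iterations of [1] reach this limit. Our algorithms have large constants and have not been tested numerically. The transition between $r\approx\log n$ and $r\approx\log^2n$ remains open, as does a noise bound for networks that is uniform in their size.

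## APPENDIX A
## PROOFS OF THEOREMS 3.1 AND 3.5

*Lemma A.1:* Let $\mathbf u_1,\dots,\mathbf u_n,\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^{2k}$. Suppose each subspace of dimension less than $k$ contains at most $h$ of the $\mathbf u_i$ and at most $h$ of the $\mathbf v_j$. Suppose every row and column of $E=(\mathbf u_i^T\mathbf v_j)$ has at least $\delta>n/2+h$ zeros. If some $k$-dimensional subspace $W$ contains at least $2h$ of the $\mathbf u_i$, then $E=0$.

*Proof:* Let $a$ count the $\mathbf u_i$ in $W$, and let $b$ count the $\mathbf v_j$ in $W^\perp$. If $\mathbf v_j\notin W^\perp$, then $W\cap\mathbf v_j^\perp$ has dimension $k-1$. Such a column has at most $h$ zeros in the $a$ rows belonging to $W$. Counting zeros in those rows gives $a\delta\le ab+(n-b)h$. Since $W^\perp$ also has dimension $k$, we may exchange rows and columns. The two inequalities read

$$(a-h)(\delta-b)\le(n-\delta)h,\qquad (b-h)(\delta-a)\le(n-\delta)h. \tag{7}$$

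As $a\ge2h$, the first gives $b\ge2\delta-n>2h$. Put $c=\min\{a,b\}\ge2h$ and suppose $c\le n/2$. By (7),

$$(c-h)(\delta-c)\le(n-\delta)h<h(n/2-h).$$

On the other hand,

$$(c-h)(\delta-c)>(c-h)(n/2+h-c)=h(n/2-h)+(c-2h)(n/2-c).$$

The last product is nonnegative, a contradiction.

Hence $a,b>n/2$. Every column now has more than $h$ zeros in the rows belonging to $W$, so every $\mathbf v_j$ lies in $W^\perp$. Likewise every $\mathbf u_i$ lies in $W$. ∎

*Proof:* (Thm. 3.1) Let $M$ be a competing matrix with labels (2), and put $g_i=\|\mathbf x_i\|^2+z_i$. Then $E=D+Z-M$ has entries $\mathbf u_i^T\mathbf v_j$, where

$$\mathbf u_i=(1,\mathbf x_i,\mathbf p_i,g_i-\alpha_i),\qquad \mathbf v_j=(g_j-\beta_j,-2\mathbf x_j,-\mathbf q_j,1).$$

Both families map linearly onto the vectors $(1,\mathbf x_i)\in\mathbb R^k$. The hyperplane condition therefore gives the subspace condition of Lemma A.1. Every row and column of $E$ has at least $\delta=n-2t-e>n/2+h$ zeros. It remains to find $W$.

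Among the zeros of any row, we can choose $k$ columns with independent $\mathbf v_j$, one after another, in at least $(\delta-h)^k>(n/2)^k$ ways. By averaging, some independent tuple is orthogonal to more than $2^{-k}n$ of the $\mathbf u_i$. If $n\ge2^{r+2}h$, its orthogonal complement is the required $W$.

If $h=r$, any $k$ of the $\mathbf v_j$ are independent. Averaging over $k$-sets then gives a subspace $W$ containing at least

$$n\binom\delta k\Big/\binom nk \tag{8}$$

of the $\mathbf u_i$. It suffices that (8) exceed $2r-1$. We have $\delta\ge(n+2r+1)/2$. For $r=1$, the claim follows from $(n+3)(n+1)>4(n-1)$. For $r=2$, it follows from

$$(n+5)(n+3)(n+1)-24(n-1)(n-2)=n(n^2-15n+95)-33>0.\qquad∎$$

*Proof:* (Thm. 3.5) (i) Put $s=2t\le n/4$ and $\delta=n-s>n/2+r$. The quantity (8) is at least

$$n\Big(1-\frac s{n-r}\Big)^k\ge n\exp(-2ks/n)\ge2r.$$

Lemma A.1 applies as before.

(ii) We adapt the set-disjointness example of a sparse low-rank matrix discussed by Lovett [19]. Let $\sigma=\lceil10\ln n\rceil$. If $r<4\sigma$, the asserted bound exceeds $n$ for large $C$ and there is nothing to prove. Otherwise let $b=\lfloor r/\sigma\rfloor$, so that $b\sigma\ge3r/4$.

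Give $\mathbb R^{2r}$ the quadratic form $Q(\mathbf v)=\sum_{l=1}^r v_lv_{l+r}$, of signature $(r,r)$. Call coordinates $l$ and $l+r$ *partners*. Choose $\sigma$ disjoint blocks, each consisting of $b$ partner pairs. Independently for each $i$, form a set $T_i$ by choosing one coordinate uniformly from each block.

For a set $J$ of at most $r$ coordinates, the arithmetic–geometric mean inequality gives

$$\Pr(T_i\subseteq J)\le\big(r/(2b\sigma)\big)^\sigma\le(2/3)^\sigma\le n^{-4}.$$

So the probability that some $j\le r+1$ of the sets cover fewer than $j$ coordinates is at most $\sum_{j\ge1}(n\cdot2r\cdot n^{-4})^j<1/2$.

Given $T_i$, each other set contains a partner of one of its elements with probability at most $\sigma/(2b)\le\sigma^2/r$, independently. By the Chernoff bound, the number of such sets exceeds $s:=6n\sigma^2/r$ with probability at most $2^{-s}<1/(2n)$. Fix an outcome with none of these failures.

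Let $\mathbf v_i$ have generic entries on $T_i$ and zeros elsewhere. By Hall's theorem, any $r+1$ of these vectors are independent. No $T_i$ contains two partners, so $Q(\mathbf v_i)=0$. For each $i$, at most $s$ of the numbers $Q(\mathbf v_i-\mathbf v_j)$ are nonzero. They do not all vanish, since a totally isotropic subspace has dimension at most $r$.

The negative definite $r$-dimensional subspaces form a nonempty open subset of the Grassmannian. Choose one, $V$, that intersects trivially the direction space of the affine hull of every $r+1$ of the $\mathbf v_i$. Write $\mathbf v_i=\mathbf x_i+\mathbf y_i$, with $\mathbf y_i\in V$ and $\mathbf x_i$ in its $Q$-orthogonal complement. These two spaces are Euclidean under $-Q$ and $Q$, respectively. By the choice of $V$, the $\mathbf x_i$ are in general position. Finally,

$$\|\mathbf x_i-\mathbf x_j\|^2-\|\mathbf y_i-\mathbf y_j\|^2=Q(\mathbf v_i-\mathbf v_j).\qquad∎$$

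## APPENDIX B
## PROOF OF THEOREM 4.1

The substitution (5), applied to arbitrary labels, is a bijection that fixes the anchor labels and adds $z_i+z_j$ to every prediction. It therefore commutes with the steps of Alg. 1. Since also $\mathcal M_r-Z=\mathcal M_r$, we may assume $Z=0$.

We may also assume that the points are $(w,h)$-spread. In case (i), rescale them into the unit ball. Each set of $h+1$ points has positive width, so a suitable $w$ exists.

Call a tuple *regular* if each point after the first is farther than $w$ from the affine hull of its predecessors. Each successive choice excludes at most $h$ points. Hence

$$\text{a set of }\nu>h\text{ indices contains at least }(\nu-h)^k\text{ regular tuples.} \tag{9}$$

For regular $A$, a label is *$\xi$-accurate* if it is within Euclidean distance $\xi$ of its true value (4).

*Lemma B.1:* There is a computable $K=K(r,w)\ge3$ such that the following hold for regular $A,I$ and $0\le\xi\le1/K$.

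- (a) Suppose the rows $I$ have $\xi$-accurate labels. Then lateration from $I$ is nonsingular, and any column label whose predictions on $I$ are within $\xi$ of $D$ is $K\xi$-accurate. The same holds with rows and columns exchanged.
- (b) Two $\xi$-accurate labels predict the corresponding entry of $D$ within $K\xi$.
- (c) If $M$ is within $\xi$ of $D$ on $I\times A$, then $M[I,A]$ is nonsingular.

*Proof:* All bounds here depend only on $r$ and $w$. The columns of $F_I$ have norm at most $2$, and $|\det F_I|\ge w^r$. Cramer's rule bounds $F_I^{-1}$, and likewise $F_A^{-1}$. This proves (c). By (4), it also bounds all true labels, which proves (b).

For the same reason, the matrices with rows $(1,\mathbf p_i^T)$, $i\in I$, or $(1,\mathbf q_i^T)$, $i\in I$, have bounded inverses. So do their sufficiently small perturbations. Marking the approximate labels by hats, the hypothesis of (a) gives

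$$(\hat\beta_j-\beta_j)+\hat{\mathbf p}_i^T(\hat{\mathbf q}_j-\mathbf q_j)=O(\xi),\qquad i\in I.$$

Inverting this system proves (a). The exchanged statement is identical. ∎

*Lemma B.2:* Let $n>4t+4h$ and $\xi\le K^{-6}$. If $M\in\mathcal M_r$ is within $\xi$ of $D$ except at $2t$ or fewer entries of each row and column, then it is within $K^6\xi$ of $D$ everywhere.

*Proof:* Join a row and a column when their entry of $M$ is within $\xi$ of $D$. All degrees are at least $\delta=n-2t>n/2+2h$. By (9) and averaging, some regular tuple $A$ of columns has a set $P_1$ of at least $2^{-k}n\ge8h$ common neighbours. This set contains a regular tuple. By Lemma B.1(c) and Lemma 2.1, we can anchor $M$ at $A$. Its labels on $P_1$ are then $K\xi$-accurate.

For any set $P$ of more than $h$ vertices on one side, the count behind (7) shows that at least

$$\delta-\frac{(n-\delta)h}{|P|-h}$$

vertices have more than $h$ neighbours in $P$. Applied to $P_1$, this gives a set $Q_1$ of more than $n/4+h$ columns. Applied to $Q_1$, it gives a set $P_2$ of more than $\delta-2h>n/2$ rows. Every column has more than $h$ neighbours in $P_2$, and every row has more than $h$ neighbours.

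By (9), each of these neighbour sets contains a regular tuple. Lemma B.1(a) gives, in turn, accuracy $K^2\xi$ on $Q_1$, $K^3\xi$ on $P_2$, $K^4\xi$ on all columns, and $K^5\xi$ on all rows. Part (b) finishes the proof. ∎

Call a list *balanced* if every sublist with at least a third of its members contains a regular tuple.

*Lemma B.3:* Let $\epsilon\le\xi\le K^{-4}$. Suppose at least two thirds of a balanced list have $\xi$-accurate labels and clean entries with the index being voted. Then voting at level $\xi$ returns a $K^4\xi$-accurate label.

*Proof:* Call those members *sound*. Lateration from a regular tuple of sound members is $K\xi$-accurate. Its predictions on all sound members are within $K^2\xi+\epsilon$ of the data, so some label is accepted. Any accepted label is within $3K^2\xi$ of $D$ on sound members making up at least a third of the list. These contain a regular tuple, so Lemma B.1(a) gives accuracy $3K^3\xi\le K^4\xi$. ∎

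*Proof:* (Thm. 4.1) Take $\epsilon_0\le K^{-23}$. We have $t<n/4$ and $h/n\le2^{-k-3}\le1/32$. We first bound the success probability of one pass.

*Step 1.* Let $P$ be the set of rows that are clean on $A$. Let $Y=|P|/n$ if $A$ is regular, and $Y=0$ otherwise. By (9), $\mathbb EY\ge(23/32)^k\ge2\cdot2^{-k}$. Since $Y\le1$, with probability at least $2^{-k}$ the tuple $A$ is regular and $|P|\ge2^{-k}n$. Fix such an $A$.

*Step 2.* Let $Q$ be the set of columns that are clean on at least a quarter of $P$. The rows of $P$ contain at most $|P|n/4$ outliers, so $|Q|\ge2n/3$. Every row thus has at least $5n/12$ clean entries in $Q$.

By (9), the columns drawn for a member of $L$ form a regular tuple among these entries with probability at least $3^{-k}$. For each such column, its drawn rows form a regular tuple of its clean rows in $P$ with probability at least $((|P|/4-h)/n)^k\ge2^{-k(k+3)}$. On these events, three uses of Lemma B.1(a) give accuracy $K^3\epsilon$. Therefore, *for every list $L$*, all its labels have this accuracy with probability at least

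$$\big(3^{-k}2^{-k^2(k+3)}\big)^m=2^{-O(r^4)}.$$

*Steps 3–5.* If a list of length $\ell\ge400r$ is not balanced, greedy selection finds at most $r$ members whose affine hull is within $w$ of at least $\ell/3-r$ other members. For a random list, this has probability at most

$$(3\ell/r)^r\,2^\ell\,32^{\,r-\ell/3}<0.01.$$

By Hoeffding's inequality, a fixed column has outliers on more than a third of $L$ with probability at most $\exp(-m/72)<1/240$. By Markov's inequality, with probability at least $0.89$ the list $L$ is balanced and there are at most $n/24$ such columns. If Step 2 also succeeds, Lemma B.3 makes all other columns $K^7\epsilon$-accurate after Step 3.

For any row, at most $7n/24$ columns are now inaccurate or carry an outlier. These make up more than a third of the list in Step 4 with probability at most $\exp(-m'/288)\le n^{-2}$. The same estimate applies in Step 5. So with conditional probability at least $0.98-2/n>0.9$, all rows are $K^{11}\epsilon$-accurate and all columns are $K^{15}\epsilon$-accurate. The test in Step 6 then passes by Lemma B.1(b).

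One pass thus succeeds with probability $2^{-O(r^4)}$. It costs $\operatorname{poly}(r)\big(n^2+nm'\binom{m'}k\big)=2^{O(r)}n^2$ operations. This proves the time bound.

*Correctness of any output.* In case (i), apply Thm. 3.1. In case (ii), an output is within $3K^{16}\epsilon$ of $D$ except at $2t$ or fewer entries per row and column. Lemma B.2 bounds its error by $3K^{22}\epsilon$ everywhere.

*Coordinates.* The matrix $\hat D$ given by (3) has entrywise error at most $\eta=6K^{22}\epsilon$. Let $X$ have the centred points as rows, and let $J=I_n-\mathbf 1\mathbf 1^T/n$. Then $-\frac12J\hat DJ=XX^T+H$ with $|H_{ij}|\le2\eta$, so $H$ has spectral norm at most $2\eta n$. Spreadness gives $\lambda_r(XX^T)\ge(n-h)w^2\ge nw^2/2$.

Reduce $\epsilon_0$ so that $\eta\le w^2/8$. The leading $r$ eigenpairs $(U,\Lambda)$ of $XX^T+H$ then satisfy $\Lambda\succeq(nw^2/4)I_r$. The cMDS coordinates are

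$$U\Lambda^{1/2}=XR+HU\Lambda^{-1/2},\qquad R=X^TU\Lambda^{-1/2}.$$

Each row of $HU\Lambda^{-1/2}$ has norm at most $4\eta/w$. Also $R^TR=I_r-\Lambda^{-1/2}U^THU\Lambda^{-1/2}$, so $R$ is within $8\eta/w^2$ of an orthogonal matrix in spectral norm. The rows of $X$ have norm at most $2$, which completes the proof. ∎

## APPENDIX C
## PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

*Proof:* (Thm. 5.1) Here let $m=\lceil r/\gamma\rceil$, and let $C(a)$ be the set of nodes similar to $a$. Call $M\in\mathcal M_r$ *admissible* if it meets the outlier budgets. An entry is *bad* for $M$ if it is unmeasured or disagrees with the data.

Suppose $i$ is within two similarity steps of $b$. Then $|\Gamma(b)\setminus\Gamma(i)|\le2.1\gamma d_b$ and $d_i\le(1+3\gamma)d_b$. Hence, for any admissible matrix,

$$\text{row }i\text{ has at most }(\tfrac14-\gamma)d_b\text{ bad entries in }\Gamma(b). \tag{10}$$

Let $M$ be admissible. We show that $M=D+Z$.

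*A seed.* Fix a node $a$. By (10), each row of $C(a)$ has at least $(\frac12+2\gamma)d_a$ entries in $\Gamma(a)$ that are bad for neither matrix. As $r\le\gamma d_a$, these contain at least $(d_a/2)^k$ tuples of distinct columns. Some tuple $A$ is therefore shared by at least $2^{-k}|C(a)|\ge m$ rows.

Let $R$ consist of $m$ of them. Both matrices equal the data on $R\times A$. By general position and Lemma 2.1, $M$ can be anchored at $A$. Its labels on $R$ are then the true ones.

*Extension.* Suppose the true labels are known on a set $R\subseteq C(a)$ of size $m$, where $a$ is now any node. Let $b\in C(a)$, $i\in C(b)$ and $d=d_b$. For a candidate label $\lambda$ of row $i$ and a candidate label $\mu$ of column $j$, define

$$c_j(\lambda,\mu)=\mathbb 1\{(i,j)\text{ is bad}\}+\frac1m\#\{i'\in R:(i',j)\text{ is bad}\}.$$

Here badness refers to the predictions of these labels. Put

$$c(\lambda)=\sum_{j\in\Gamma(b)}\min_\mu c_j(\lambda,\mu).$$

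By (10), the true labels $\lambda^*,\mu_j^*$ satisfy

$$\sum_{j\in\Gamma(b)}c_j(\lambda^*,\mu_j^*)\le(\tfrac12-2\gamma)d. \tag{11}$$

Let $\lambda\ne\lambda^*$. By general position, $\lambda$ and $\lambda^*$ give the same prediction with $\mu_j^*$ for at most $r$ columns. For every other column and every $\mu$,

$$c_j(\lambda,\mu)+c_j(\lambda^*,\mu_j^*)\ge1-\gamma.$$

Indeed, if $\mu=\mu_j^*$, then entry $(i,j)$ is bad for at least one of the two choices. If $\mu\ne\mu_j^*$, their predictions differ on at least $m-r$ rows of $R$. Summing and using (11) gives

$$c(\lambda)\ge(1-\gamma)(d-r)-(\tfrac12-2\gamma)d\ge d/2.$$

Thus $\lambda^*$ is the only label with $c(\lambda)<d/2$.

If $M$ has the true labels on $R$, then its labels also satisfy (11), so its label for row $i$ is true. Taking $b=a$ extends the seed to all of $C(a)$. Moving along the connected similarity graph then shows that all row labels of $M$ are true.

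Given the true row labels, a false label for column $j$ agrees with at most $d_j/4+r<3d_j/4$ measurements. The column labels of the admissible matrix $M$ are therefore true as well. This proves uniqueness.

*Computation.* Fix $a$, and try every tuple $A$ and every $m$-subset $R$ of $C(a)$ with $R\times A$ measured. Laterate $R$ from $A$ and carry out the extension. Each minimum in $c(\lambda)$ can be evaluated by testing the subsets of at most $m+1$ linear equations for consistency.

For a correct seed, (11) shows that at least $7d/15>r$ columns have $c_j(\lambda^*,\mu_j^*)<1-\gamma$. Each of them is measured and clean at row $i$ and at more than $r$ rows of $R$. Hence $\lambda^*$ is among the at most $(dm^k)^k$ labels obtained by laterating $k$ columns from tuples in $R$ and then laterating $i$ from those columns. Select a label with $c(\lambda)<d/2$, and abandon the seed if there is none.

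Finally, label each column by its best-fitting lateration and test admissibility. A correct seed passes the test, and any matrix that passes is $D+Z$. The total cost is $n^{O(m+k)}=n^{O(r/\gamma)}$. ∎

*Proof:* (Cor. 5.2) The points are almost surely in general position. A ball of radius $\rho\le1$ centred in the cube meets it in volume at least $c_r\rho^r$. Two such balls whose centres are within $\theta\rho$, with $\theta\le1$, have symmetric difference of volume at most $C_r\theta\rho^r$. Choose $\theta=\theta(r,\gamma)$ so that $C_r\theta\le\gamma c_r/8$.

For sufficiently large $C(r,\gamma)$, Chernoff bounds and a union bound give the following with probability at least $1-1/n$:

- All degrees are at least $c_rn\rho^r/2\ge m$.
- Nodes within distance $\theta\rho$ have neighbourhoods differing in at most $\gamma c_rn\rho^r/2$ elements, and so are similar.
- Every cell of the grid of side $1/\lceil2\sqrt r/(\theta\rho)\rceil$ contains at least $2^{r+1}m$ points.

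Points in the same cell or in adjacent cells are within $\theta\rho$. The network is therefore $\gamma$-smooth, and Thm. 5.1 applies. ∎
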